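# Discriminability Bounds Bayes Error: A Short Proof via Packing

Claude

*Autonomous unpublished manuscript*

**Contents**

I Introduction
II Related Work
III Results
IV Discussion
V Appendix
A Bibliography

## I Introduction

A reference data set is usually processed before anyone knows which questions will be asked of it. Wang et al. [1] propose to choose the processing pipeline by its *discriminability*, the probability that a measurement lies closer to a repeat measurement of the same subject than to a measurement of another subject. Their main theorem supports this choice. Under additive noise, the Bayes error of any binary task is bounded by a decreasing function of discriminability, and this function depends only on the signal and the label.

This note proves the theorem from one geometric observation. High discriminability forces independent noise vectors to be nearly equidistant. A finite dimensional space has no room for many nearly equidistant points unless they are all close together. So the noise is nearly constant, and it can be subtracted.

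The proof of the bound consists of the triangle inequality, a union bound and a comparison of volumes. It uses no moments, covariance matrices or earlier bounds on Bayes error. It gives one function that is valid for every noise distribution and that tends to the noiseless Bayes error as discriminability tends to 1.

The argument in [1] also produces a formula involving moments of the noise. So that nothing is lost, we separately derive a sharper version of that formula in a few lines. The proof of the theorem does not use it.

## II Related Work

The closest earlier results, and the ideas borrowed here, are as follows.

- **Discriminability.** The theorem is due to Wang et al. [1], as is the use of the triangle inequality in equation (2) below. Their proof goes on to combine the Markov and Paley–Zygmund inequalities at a tuned threshold, compare covariance matrices, and invoke a bound of Devijver and Kittler [4]. The resulting function involves three features of the noise, called $a$, $b$ and $\Sigma'$ below, so it is common only to pipelines that share them. The theorem reappears in Bridgeford et al. [2] and is quoted in [3]. Our comparisons are with the text of [1], and we know of no proof along other lines.

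- **Distribution-free inequalities.** Proving an inequality for i.i.d. vectors by applying a deterministic fact to many copies is a method of Katona. Alon and Yuster [5] and Li and Madiman [6] combine it with packing, and [6] describes its history. We apply this method to triples of points, with the standard volume bound for packings.

- **Robust classification.** Measuring a task by two sets separated by a margin is familiar from the study of adversarial risk; see Pydi and Jog [7].

- **Moment bounds.** The two devices behind Proposition 2 are classical. One is the truncation step that proves the Paley–Zygmund inequality, used here at a random threshold. The other is the least squares route to the Devijver–Kittler bound [4, 8]. Both are written out in full.

## III Results

### III.A Discriminability under additive noise

We work in the model of [1]. A subject has a physical property $v\in\mathbb R^d$ and a label $y\in\{0,1\}$. A second subject has property $v'$, an independent copy of $v$. A pipeline $\psi$ determines the distribution of i.i.d. noise vectors $\epsilon_1,\epsilon_2,\dots$, which are independent of both subjects.

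The first subject is measured as $x=v+\epsilon_1$ and again as $v+\epsilon_2$. The second is measured as $v'+\epsilon_3$. With Euclidean distance, the discriminability is therefore

$$D=D(\psi)=\mathbb P\big(\|\epsilon_1-\epsilon_2\|<\|v-v'+\epsilon_1-\epsilon_3\|\big).\tag{1}$$

Let $\ell(\psi)$ be the Bayes error for predicting $y$ from $x$, and let $L^*$ be the Bayes error for predicting $y$ from $v$.

Put $Z=\|\epsilon_1-\epsilon_2\|-\|\epsilon_1-\epsilon_3\|$. By the triangle inequality, the event in (1) fails whenever $Z\ge\|v-v'\|$. Hence

$$\mathbb P\big(Z\ge\|v-v'\|\big)\le 1-D.\tag{2}$$

This is the only property of $D$ that the proofs use.

### III.B Discriminability bounds Bayes error for any noise

Let $N=6^d+1$ and $p(r)=\mathbb P(\|v-v'\|\le r)$. For $r>0$ we have $p(r)>0$, because some ball of radius $r/2$ contains $v$ with positive probability. For $t\in[0,1]$, define

$$h(t)=\inf_{r,A_0,A_1}\left\{\mathbb P(v\notin A_y)+\frac{N^3(1-t)}{p(r)}\right\}.\tag{3}$$

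The infimum is over $r>0$ and Borel sets $A_0,A_1\subset\mathbb R^d$ at distance at least $8r$ from each other. Thus $h$ depends only on the distribution of $(v,y)$.

**Theorem 1.** *The function $h$ is strictly decreasing, and every pipeline $\psi$ satisfies*

$$\ell(\psi)\le h(D(\psi)).$$

*Moreover, $h(t)\to h(1)=L^*$ as $t\to1$.*

The first sentence is Theorem 1 of [1], and Corollary 2 of [1] follows from it by monotonicity. The second sentence distinguishes $h$ from empty choices such as $2-t$. The limit is the best possible: if $v$ has no atoms, the noiseless pipeline has $D=1$ and $\ell=L^*$.

In high dimension, (3) is informative only when $D$ is very close to 1. In the worst case this is true of every function that depends only on $(v,y)$. To see this, let $v=(u,y)$ and $\epsilon_1=(0,\xi)$, where $u$ is uniform on $[0,1]^{d-1}$, $y$ and $\xi$ are fair bits, and all three are independent. Then $L^*=0$ and $\ell=1/4$. Within subject distances are at most 1, so

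$$1-D\le\mathbb P(\|u-u'\|\le1)\le\omega_{d-1},$$

where $\omega_{d-1}$ is the volume of the unit ball in $\mathbb R^{d-1}$. Every valid decreasing function is therefore at least $1/4$ for $t\le1-\omega_{d-1}$, and $\omega_{d-1}$ tends to zero faster than exponentially.

### III.C Recovering the moment bound

When moments of the noise are known, (2) also yields the formula of [1]. As there, assume that $v$ and $\epsilon_1$ have finite second moments. Write $\sigma_2^2=\operatorname{tr}\operatorname{Var}(v)$ and $\operatorname{Var}(\epsilon_1)=\sigma_1^2\Sigma'$, where $\operatorname{tr}\Sigma'=1$. Let $a,b>0$ satisfy

$$\mathbb EZ^2\ge a^2\sigma_1^2,\qquad(\mathbb EZ^2)^2\ge b\,\mathbb EZ^4.$$

Put $\pi_j=\mathbb P(y=j)>0$, and

$$\Delta=\mathbb E(v\mid y=1)-\mathbb E(v\mid y=0),\qquad S=\pi_0\operatorname{Var}(v\mid y=0)+\pi_1\operatorname{Var}(v\mid y=1).$$

**Proposition 2.** *If $s:=(2-2D)/b<1$, then*

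$$\sigma_1^2\le\lambda:=\frac{2\sigma_2^2}{a^2(1-\sqrt s)}.$$

*If also $M:=S+\lambda\Sigma'$ is invertible, then*

$$\ell(\psi)\le\frac{2\pi_0\pi_1}{1+\pi_0\pi_1\Delta^TM^{-1}\Delta}.$$

Equation (6) of [1] has content in the same range $s<1$. It gives these bounds with $(1-s^{1/3})^2$ in place of $1-\sqrt s$. (The constant $\lambda_*$ printed there bounds $\sigma_1$, so it must be squared before it is used as a variance.) Since $(1-s^{1/3})^2\le1-s^{1/3}\le1-\sqrt s$, Proposition 2 implies the bounds of [1].

## IV Discussion

**Summary.** Discriminability controls Bayes error because it confines the noise to a small ball with high probability. A packing argument shows this directly. It removes the moment assumptions and the dependence of $h$ on the shape of the noise, and it gives the correct limit at $D=1$. The same proof works for any norm on $\mathbb R^d$.

**Next Steps.** We have not optimized the factor $N^3$. Also, if $v$ has atoms, then $D\le1-\frac12\mathbb P(v=v')$ for every pipeline, so the limit in Theorem 1 is out of reach. A version of discriminability conditioned on $v\ne v'$ may suit that case better.

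## V Appendix

### Proofs

*Proof of Theorem 1.* Fix $r,A_0,A_1$ as in (3).

**The noise vectors are nearly equidistant.** Since $Z$ is independent of $v-v'$, equation (2) gives $\mathbb P(Z\ge r)\,p(r)\le1-D$. Let $E$ be the event that

$$\|\epsilon_i-\epsilon_j\|-\|\epsilon_i-\epsilon_k\|<r\quad\text{for all distinct }i,j,k\le N.$$

Each of these differences is distributed as $Z$, so the union bound gives $\mathbb P(E^c)\le N^3(1-D)/p(r)$.

**Hence they are close together.** Put $\rho=\|\epsilon_1-\epsilon_2\|$. On $E$, the distance from $\epsilon_1$ to any other of the $N$ points is within $r$ of $\rho$, and so every pairwise distance is within $2r$ of $\rho$. Suppose that $\rho\ge4r$. Then the $N$ balls of radius $\rho/4$ around the points are disjoint, and they lie in the ball of radius $3\rho/2$ around $\epsilon_1$. Comparing volumes gives $N\le6^d$, a contradiction. Thus $\rho<4r$ on $E$.

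**Subtract the noise.** Predict 1 if $x-\epsilon_2$ is at distance less than $4r$ from $A_1$, and predict 0 otherwise. The point $x-\epsilon_2$ is at distance $\rho$ from $v$, so the prediction is correct whenever $v\in A_y$ and $E$ occurs. Since $\epsilon_2$ is independent of $(x,y)$, this randomized rule has error at least $\ell(\psi)$. Therefore

$$\ell(\psi)\le\mathbb P(v\notin A_y)+\frac{N^3(1-D)}{p(r)}.$$

Taking the infimum gives $\ell(\psi)\le h(D)$. Each expression in (3) is nonnegative and affine in $t$ with slope at most $-1$, so $h$ is strictly decreasing. This proves the theorem of [1].

**The limit.** The classifier $\mathbb I\{v\in A_1\}$ errs only if $v\notin A_y$, so $h\ge L^*$. Conversely, let $B_j$ be the set on which a Bayes classifier for $(v,y)$ predicts $j$, so that $\mathbb P(v\notin B_y)=L^*$. Given $\gamma>0$, choose compact sets $A_j\subset B_j$ with $\mathbb P(v\in B_j\setminus A_j)\le\gamma$. Being disjoint and compact, they are at least $8r$ apart for some $r>0$. Hence

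$$L^*\le h(1)\le h(t)\le L^*+2\gamma+\frac{N^3(1-t)}{p(r)}.$$

Let $t\to1$ and then $\gamma\to0$. □

*Proof of Proposition 2.* Exchanging $\epsilon_2$ and $\epsilon_3$ changes the sign of $Z$. By (2), the event $F=\{|Z|\ge\|v-v'\|\}$ therefore has probability at most $2-2D$. Since $Z^2\le\|v-v'\|^2+Z^2\,\mathbb I_F$, the Cauchy–Schwarz inequality gives

$$\mathbb EZ^2\le2\sigma_2^2+\sqrt{(2-2D)\,\mathbb EZ^4}\le2\sigma_2^2+\sqrt s\;\mathbb EZ^2.$$

Together with $\mathbb EZ^2\ge a^2\sigma_1^2$, this proves $\sigma_1^2\le\lambda$.

Next let $\eta=\mathbb E(y\mid x)$ and $\pi=\pi_0\pi_1$. We have

$$\ell(\psi)=\mathbb E\min(\eta,1-\eta)\le2\,\mathbb E[\eta(1-\eta)]=2\,\mathbb E(y-\eta)^2.$$

No affine function of $x$ has smaller squared error than $\eta$. For any $w\in\mathbb R^d$, splitting the variance according to $y$ thus gives

$$\begin{aligned}
\mathbb E(y-\eta)^2\le\operatorname{Var}(y-w^Tx)&=\pi(1-w^T\Delta)^2+w^T(S+\sigma_1^2\Sigma')w\\
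&\le\pi(1-w^T\Delta)^2+w^TMw.
\end{aligned}$$

Put $q=\Delta^TM^{-1}\Delta$ and take $w=\pi M^{-1}\Delta/(1+\pi q)$. The last expression then equals $\pi/(1+\pi q)$. □

## A Bibliography

[1] S. Wang, Z. Yang, X.-N. Zuo, M. Milham, C. Craddock, G. Kiar, W. Gray Roncal, E. Bridgeford, Consortium for Reliability and Reproducibility, C. E. Priebe, and J. T. Vogelstein, "Optimal decisions for discovery science via maximizing discriminability: Applications in neuroimaging," manuscript, November 9, 2016.

[2] E. W. Bridgeford *et al.*, "Eliminating accidental deviations to minimize generalization error and maximize replicability: Applications in connectomics and genomics," *PLOS Computational Biology*, vol. 17, no. 9, e1009279, 2021.

[3] Z. Wang, E. Bridgeford, S. Wang, J. T. Vogelstein, and B. Caffo, "Statistical analysis of data repeatability measures," arXiv:2005.11911, 2020.

[4] P. A. Devijver and J. Kittler, *Pattern Recognition: A Statistical Approach*. Prentice Hall, 1982.

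[5] N. Alon and R. Yuster, "The 123 theorem and its extensions," *Journal of Combinatorial Theory, Series A*, vol. 72, no. 2, pp. 322–331, 1995.

[6] J. Li and M. Madiman, "A combinatorial approach to small ball inequalities for sums and differences," arXiv:1601.03927, 2016.

[7] M. S. Pydi and V. Jog, "Adversarial risk via optimal transport and optimal couplings," arXiv:1912.02794, 2019.

[8] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
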